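# A snapshot determines the mechanism of a preferential attachment network unless it is a configuration model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The preference function of a general preferential attachment (GPA) tree can be read from its degree distribution. Real networks are seldom trees: nodes arrive with varying numbers of edges, edges also form between existing nodes, and a snapshot often records neither ages nor directions. We show that the degree distribution then cannot even separate asymptotically linear preference from bounded preference. Our main result is that the snapshot itself can. Under one mild condition, the limiting frequencies of small subgraphs always determine the preference function. They also determine the out-degree distribution and the rate of internal edges, with a single family of exceptions. In that family the growing network is locally a configuration model, and the mechanisms that produce it form an explicit line segment. The family contains spliced GPA models. When no node arrives isolated, we give closed-form, strongly consistent estimators of the whole mechanism.

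**AMS Subject Classification:** 05C80 · 60J85 · 62G05

## 1 Introduction

A mechanistic model explains a network by the way it grew. Since the growth is rarely recorded, the use of such a model depends on how much of the mechanism can be recovered from the final graph.

In the model of Barabási and Albert (1999) and its generalisations (Krapivsky and Redner 2001), a node of degree $k$ attracts edges at a rate proportional to a *preference function* $b(k)$. For trees, Rudas et al. (2007) found the limiting degree distribution. Its mass function $f$ and survival function $\bar F$ satisfy
$$b(k)\propto \bar F(k)/f(k).\tag{1}$$
This relation underlies the snapshot estimators of Gao et al. (2017) and Gao and van der Vaart (2022); see also Pham et al. (2021). Boughen et al. (2025) used it to fit the *spliced* preference function, which equals $k^\alpha+\varepsilon$ up to a splice point $k_0$ and then continues linearly with slope $\beta$. Their data were not trees, and they had to discard the lowest degrees. They asked for a theory that allows the out-degree to vary, and whether further statistics would reveal more of the mechanism.

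Beyond trees, the snapshot guarantees known to us concern affine preference functions. Wan et al. (2017) treat a directed model. Gao and van der Vaart (2017) allow the random out-degrees of Deijfen et al. (2009), but their snapshot estimator needs the out-degree distribution to be known. The difficulty is that a node may have a large degree either because it attracted edges or because it arrived with them.

We study this problem in a nonlinear model of the type introduced by Cooper and Frieze (2003). The preference function, the out-degree distribution and the rate of internal edges are all unknown. The first two are nonparametric, and the snapshot is unlabelled and undirected. We prove that the preference function is always identifiable, and that the whole mechanism is identifiable unless the limit is a configuration model.

The exception may be unexpected, because degree correlations are commonly taken as a signature of growth (Callaway et al. 2001; Hui and Wang 2026). There are related coincidences. Networks driven by age can agree with static models (Bollobás et al. 2007; Krioukov and Ostilli 2013), as can preferential attachment on a fixed set of nodes (Janson and Warnke 2021). Closest to ours is the work of Ghoshal and Newman (2007), who kept the network size constant by deleting nodes. They noted that out-degrees can be traded against the preference function, and they used the kernel that appears in (8) below. In our setting that kernel arises without deletion, and it is the only obstruction to identifiability.

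Our starting point is a system of rate equations. It extends those for degree pairs (Krapivsky and Redner 2001), adjacent leaves (Hartle and Krapivsky 2026) and finite components (Callaway et al. 2001). The work lies in inverting this system. This is hardest when nodes may arrive isolated, since then even a leaf can be older than its neighbour.

Section 2 introduces the model, states the results and describes the estimators. Section 3 gives examples and Section 4 discusses what remains open. The longer proofs are in Appendix A.

## 2 General Preferential Attachment Networks

We first describe the limit of a snapshot, then characterise what it determines, and lastly turn to inference.

### 2.1 From the growth rule to the limiting densities

Let $b:\mathbb N_0\to(0,\infty)$, let $q$ be a distribution on $\mathbb N_0$ with mean $m$, and let $\theta\ge0$. Start from any finite non-empty graph. At each step $t$, one of the following happens.

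- With probability $1/(1+\theta)$, a new node arrives with $j\sim q$ edges to existing nodes.
- Otherwise, an *internal* edge is added between two existing nodes.

Every existing endpoint is drawn independently, with probability proportional to $b$ of its total degree. Loops and multiple edges are allowed. The mean number of draws per node is $\Phi=m+2\theta$.

Throughout, we assume that $0<\Phi<\infty$, $\inf b>0$ and $b(k)/k\to\beta\in[0,\infty)$, and that
$$\sum_{j}q_j\sum_{k\ge j}\ \prod_{i=j}^{k}\frac{b(i)}{\lambda+b(i)}=\Phi\tag{2}$$
has a root $\lambda^*>\beta$. The root exists if $\beta=0$ or if $b$ is eventually affine, as the left side then diverges when $\lambda\downarrow\beta$. All spliced preference functions are therefore included.

Put $w_k=b(k)/\lambda^*$ and $d=\min\{j:q_j>0\}$. We call $((w_k)_{k\ge d},q,\theta)$ the *mechanism*. Define $p$ by $p_{-1}=0$ and
$$(1+w_k)p_k=q_k+w_{k-1}p_{k-1}.\tag{3}$$
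This is the law of a birth process with rates $w_k$, started from $q$ and stopped at an independent standard exponential time. Hence $p_k>0$ exactly when $k\ge d$. Writing $\phi_k=w_kp_k$ and $\bar p=\sum kp_k$, we have
$$\phi_k=\sum_{j>k}(p_j-q_j),\qquad \sum_k\phi_k=\Phi,\qquad \bar p=m+\Phi,\qquad\theta=\Phi-\bar p/2.\tag{4}$$
So $p$ and $w$ determine $q$ and $\theta$. Conversely, fix $p$ and take any $w$ that is bounded away from zero and has $\lim w_k/k<1$. If (3) and (4) give $q\ge0$ and $\theta\ge0$, then $(w,q,\theta)$ is a mechanism with this $p$.

A *pattern* $\sigma$ is a finite tree in which each node $v$ carries a mark $k_v\in\mathbb N_0$. A *copy* of $\sigma$ is an embedding of its nodes and edges into the network that sends each $v$ to a node of degree $k_v$. Let $X_\sigma(t)$ be the number of copies and $n_t$ the number of nodes. Both can be computed from an unlabelled, undirected snapshot.

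We write $\delta_v$ for the degree of $v$ within $\sigma$, and $\sigma^v$ for $\sigma$ with $k_v$ lowered by one. For adjacent nodes $u,v$, let $\sigma_{u|v}$ be the component of $u$, rooted at $u$, after the edge $uv$ is cut. Falling factorials are denoted by $(k)_j$.

**Proposition 2.1.** *Almost surely, $X_\sigma(t)/n_t\to h(\sigma)$ for every pattern. The limit is zero if some $k_v<\delta_v$. Otherwise it is given recursively by*
$$\Big(1+\sum_v w_{k_v}\Big)h(\sigma)=\sum_v w_{k_v-1}h(\sigma^v)+\sum_v q_{k_v}(k_v)_{\delta_v}\prod_{u\sim v}r(\sigma_{u|v})+2\theta\sum_{\text{edges }uv}r(\sigma_{u|v})\,r(\sigma_{v|u}),\tag{5}$$
*where $r(B)=w_{k_u-1}h(B^u)/\Phi$ for a pattern $B$ rooted at $u$. In particular, $p$ is the limiting degree distribution. The degrees are uniformly integrable.* See Appendix A.1 for the proof.

We call $h$ the *limiting densities*, and write $h(k_1,\dots,k_n)$ for the density of a path with the given marks. Two distributions on $k\ge1$ will be important:
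$$r_k=\phi_{k-1}/\Phi,\qquad \rho_k=kp_k/\bar p.$$
The first is the degree law of a node that has just been drawn. The second is the degree law at the end of a uniformly chosen edge.

### 2.2 Identifiability of the mechanism

If $q$ is a point mass and $\theta=0$, then $\bar p=2d$ and (1) holds for $p$. In every other case $\bar p>2d$, and the degrees lose essential information.

**Proposition 2.2.** *If $\beta>0$ and $\bar p>2d$, there is a mechanism with the same limiting degree distribution whose preference function is eventually constant.*

*Proof.* Put $\phi'_k=\sum_{k<j\le K}p_j$ for $d\le k<K$, and $\phi_k'=\epsilon p_k$ for $k\ge K$. With $w'_k=\phi_k'/p_k$, Equation (3) gives $q'_k\ge0$ for $k\le K$, and $q_k'=(1+\epsilon)p_k-\epsilon p_{k-1}$ for $k>K$. The latter is non-negative for small $\epsilon$, since $p_k/p_{k-1}\ge w_{k-1}/(1+w_k)\to1$. Finally, $\sum\phi'_k\ge\sum_{j\le K}(j-d)p_j$, which exceeds $\bar p/2$ for large $K$. ∎

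The configuration model with degree distribution $p$ has the densities
$$h(\sigma)=\bar p^{\,1-|\sigma|}\prod_v p_{k_v}(k_v)_{\delta_v},\tag{6}$$
where $|\sigma|$ is the number of nodes. For the main result we consider all mechanisms for which
$$q_0=0\quad\text{or}\quad q_2>0\quad\text{or}\quad b(2)<2b(1)+\lambda^*.\tag{7}$$
This allows any $b$ when the out-degrees are positive, Poisson or geometric, and any $q$ when $b$ is concave or affine.

**Theorem 2.3.** *Among mechanisms satisfying (7), the following hold.*

1. *The limiting densities determine $(b(k))_{k\ge d}$ up to a constant factor.*
2. *Unless they are those of a configuration model, they determine the whole mechanism $(w,q,\theta)$.*
3. *They are those of a configuration model if and only if $r=\rho$. The mechanisms with these densities are then exactly*
$$w_k=c\,\frac{(k+1)p_{k+1}}{p_k},\qquad q_k=p_k+c\big[(k+1)p_{k+1}-kp_k\big],\qquad\theta=\big(c-\tfrac12\big)\bar p,\tag{8}$$
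*for $\frac12\le c\le c_*$, where $c_*$ is the largest value for which $q\ge0$.*

See Appendix A.4 for the proof.

In particular, two networks with non-proportional preference functions can be told apart from one snapshot with probability tending to one. This holds whatever their out-degree distributions and rates of internal edges, subject to (7).

### 2.3 Inference

When no node arrives isolated, (1) has an explicit replacement. Define distributions
$$f_1(k)=h(d,k)/H_1,\qquad f_2(k)=h(d,d+1,k)/H_2,$$
where $H_1,H_2$ are the normalising sums, and let $\bar F_1,\bar F_2$ be their survival functions. For $d=1$, they describe the degree of a node that carries a leaf, and of a node that carries a pendant path of two nodes.

**Theorem 2.4.** *Let $d\ge1$ and $\Lambda=1+w_d+w_{d+1}$. Then*
$$\frac{w_k}{\Lambda}=\frac{\bar F_2(k)-\bar F_1(k)}{f_2(k)},\qquad k>d,\tag{9}$$
$$\frac1\Lambda=2+\frac{w_{d+2}}\Lambda-\frac{2H_2}{H_1}\,\frac{h(d,d+1,d+2,d)}{h(d,d+1,d+2,d+1,d)}.\tag{10}$$
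*Together with $w_d=\Lambda-1-w_{d+1}$ and Equations (3) and (4), these formulae yield strongly consistent plug-in estimators of every $w_k$, every $q_k$ and $\theta$.* See Appendix A.2 for the proof.

Equation (9) uses neither $q$ nor $\theta$ and requires no truncation of low degrees. It works because the second group of nodes has the degree law of the first after a further exponential period of growth.

In general we can estimate by minimum distance. Enumerate the patterns as $\sigma_1,\sigma_2,\dots$.

**Corollary 2.5.** *Suppose the true mechanism lies in a set of mechanisms satisfying (7) that is compact for coordinatewise convergence of $(w,q,\theta,\Phi)$. Minimise*
$$\sum_i2^{-i}\min\big\{1,\,|X_{\sigma_i}(t)/n_t-h(\sigma_i)|\big\}$$
*over this set. The minimiser is strongly consistent for all ratios $b(k)/b(l)$ with $k,l\ge d$. If $r\ne\rho$, it is strongly consistent for the whole mechanism.*

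*Proof.* By (5), each density is continuous in the parameters. The criterion tends to zero at the truth, so every limit point of the minimisers has the true densities. Now apply Theorem 2.3. ∎

## 3 Examples

**(a) The Barabási–Albert tree.** Here $w_k=k/2$ and $\Lambda=5/2$. Equation (5) gives $f_1(2)=1/5$ and $f_2(2)=1/7$. The right side of (9) at $k=2$ is $2/5$, as it should be.

**(b) Linear and uniform attachment with the same degrees.** Take $b(k)=k+11$, $q_1=1$ and $\theta=1$. Then $\lambda^*=5$, $\bar p=4$ and $p_k/p_{k-1}=(k+10)/(k+16)\ge2/3$ for $k\ge2$. The same $p$ arises from uniform attachment with $\theta=0$ and $q_k=3p_k-2p_{k-1}$. The snapshots differ: the proportion of leaves whose neighbour has degree two is $2/15$ in the first network and $3/17$ in the second.

**(c) A spliced model that is a configuration model.** Take the spliced function with $(\alpha,\beta,\varepsilon,k_0)=(\frac12,1,\frac12,4)$, so that $b(k)=k-\frac32$ for $k\ge4$. Let $p_k\propto\prod_{i<k}b(i)/k!$, which has tail index $3/2$. In (8) we get $w_k=cb(k)$ and $q_k=p_k[1+c(b(k)-k)]$, so $c_*=2/3$.

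At $c=1/2$ there are no internal edges and the out-degrees have infinite variance. At $c=2/3$ a third of the edges are internal and no node arrives with more than three edges. The two networks have identical limiting densities.

## 4 Conclusion and Discussion

The aim of learning the preference function from one snapshot can be achieved for general undirected GPA networks, provided that more than the degrees is used. The rest of the mechanism can be learned too, except along the segments (8).

Several questions remain. We have not treated the corner excluded by (7), and we do not know whether it contains further exceptions. Part 3 of Theorem 2.3 concerns limiting densities, so it leaves open whether rare features, such as the largest degrees, carry information about $c$. We have proved consistency but no rates of convergence, and when $q_0>0$ our estimator needs a compact parameter set. A distribution theory for (9), and a numerical study of it, would be natural next steps.

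## Appendix A Proofs and Derivations

### A.1 Proof of Proposition 2.1

Almost surely $n_t/t\to1/(1+\theta)$, and the mean degree tends to $2m+2\theta=\bar p$. Each node lies in a bounded number of copies of a given pattern. So a step with $j$ draws changes $X_\sigma$ by at most $C_\sigma(j+1)$. Truncating $j$ and using the strong laws for martingales and for independent sums, we see that $X_\sigma(t)$ differs from its compensator by $o(t)$. The functions $u\mapsto X_\sigma(\lfloor ut\rfloor)/n_t$ also have Lipschitz subsequential limits as $t\to\infty$.

*Degrees.* Let $y_k(u)$ be joint subsequential limits of the degree counts, and put $I(u)=\bar pu-\sum ky_k(u)\ge0$. Since $b(k)-\beta k=o(k)$, the rescaled total weight converges to
$$S(u)=\sum_k b(k)y_k(u)+\beta I(u).$$
This function is continuous and lies between two positive multiples of $u$. The compensators give
$$\frac{dy_k}{du}=q_k+\frac{\Phi}{S}\big[b(k-1)y_{k-1}-b(k)y_k\big].$$

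Change time by $ds=\Phi\,du/S$, so that $s$ ranges over $\mathbb R$, and write $\dot u=du/ds$. Let $\zeta$ be the birth process with rates $b$ and initial law $q$, and put $\mu(x)=\mathbb E\,b(\zeta(x))$ for $x\ge0$. As $y_k\to0$ when $s\to-\infty$, we obtain
$$y_k=\int_0^\infty\Pr(\zeta(x)=k)\,\dot u(s-x)\,dx,\qquad \Phi\dot u=\mu*\dot u+\beta I.\tag{11}$$

Using $\mathbb E\zeta(x)=m+\int_0^x\mu$ and $\bar p=m+\Phi$ in (11) gives $I=\beta\int_{-\infty}^sI$. Hence $I=Ce^{\beta s}$ with $C\ge0$. Equation (2) says that the Laplace transform of $\mu$ equals $\Phi$ at $\lambda^*$, so it is at least $\Phi$ at $\beta$. With $c_0=\inf_s e^{-\beta s}\dot u(s)$, Equation (11) gives $\Phi c_0\ge\Phi c_0+\beta C$. Thus $\beta I=0$.

We now use the theorem of Deny (1960). If the support of a positive Radon measure generates a dense subgroup of $\mathbb R$, then every non-negative continuous function fixed by convolution with it is a mixture of the real exponentials that are so fixed. For $\mu/\Phi$ the only such exponential is $e^{\lambda^*s}$. Therefore $\dot u=\lambda^*u$, $S=\Phi\lambda^*u$ and $y_k=p_ku$.

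The limit is unique, so the degree frequencies converge. Their means converge to the mean of $p$, which gives uniform integrability. Moreover, a draw picks a given node of degree $k$ with probability $(w_k/\Phi+o(1))/n_t$.

*Other patterns.* We use induction on $\sum k_v$. Let $K=\max k_v$ and fix the number of draws in a step. With probability $1-O(1/t)$, no two draws are joined by a path of length at most $2|\sigma|$ (possibly zero) whose nodes all have degree at most $K$.

On this event, a copy is destroyed when one of its nodes is drawn. A copy is created in exactly one of three ways:

- a node in a copy of some $\sigma^v$ gains an edge outside that copy;
- the copy contains the new node;
- the copy contains the new internal edge.

These give the three sums on the right of (5), whose total we call $A$. They involve only patterns with smaller total mark. Put $W=\sum w_{k_v}$. By dominated convergence over the number of draws, every rescaled limit $x(u)$ of $X_\sigma$ solves $dx/du=A-Wx/u$ with $0\le x\le Cu$. The only such solution is $x=Au/(1+W)$. ∎

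### A.2 Proof of Theorem 2.4

A pattern has density zero if it contains a pattern of density zero, such as a node with mark below $d$.

Every path with marks $d,d+1,\dots,d+1,d$, including $(d,d)$, has density zero. This follows by induction on the length, since each term on the right of (5) involves a mark $d-1$ or a shorter path of the same kind.

Put $g_0=dq_dw_d/\Phi$. For the path $(d,d+1,k)$, only two terms of (5) survive. Either the first node is new, or the last mark is lowered. So
$$(\Lambda+w_k)\,h(d,d+1,k)=g_0\,h(d,k)+w_{k-1}h(d,d+1,k-1).\tag{12}$$
Since $h(d,d+1)>0$, these densities are positive for $k>d$. Summing (12) gives
$$w_kH_2f_2(k)=g_0H_1\big(1-\bar F_1(k)\big)-\Lambda H_2\big(1-\bar F_2(k)\big).$$
The left side is at most $dk\phi_k$, which has lower limit zero because $\sum\phi_k<\infty$. Hence $g_0H_1=\Lambda H_2$, and (9) follows.

For the path with five nodes in (10), the only surviving terms have an end node as the new node. Thus
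$$(2\Lambda-1+w_{d+2})\,h(d,d+1,d+2,d+1,d)=2g_0\,h(d,d+1,d+2,d).$$
The right side is positive by (5), because $h(d,d+1,d+1)>0$. Dividing by $\Lambda$ gives (10).

Every node is drawn infinitely often, so the minimum degree is eventually $d$. The empirical versions of $H_1$ and $H_2$ converge by uniform integrability. This gives consistency for $w_k$ and $q_k$. For $\theta$, truncate the estimate of $\phi_k$ to $[0,\sum_{j>k}\hat p_j]$, where $\hat p$ is the empirical degree distribution, and set undefined estimates to zero. These upper bounds converge in $\ell^1$, so the sum of the estimates converges to $\Phi$. ∎

### A.3 Derivation of the equations for stars and paths

In this subsection $q_0>0$ and (7) holds. All $p_k$ and $r_k$ are then positive. We write $\partial$ for differentiation, and $D$ for $z\,\partial_z$ or $x\,\partial_x$ according to the variable. Primes are reserved for a second mechanism. Put
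$$\eta_k=h(1,k)/p_1,\qquad \nu_1=(q_1+2\theta r_1)/\Phi.$$
By uniform integrability, $\eta$ is a probability distribution.

**Stars.** Let $h_{k,j}$ be the density of a node of mark $k$ joined to $j$ nodes of mark 1. Define
$$P_k(z)=\sum_{j\le k}h_{k,j}z^j/j!,\qquad R=1+r_1z,\qquad N=1+\nu_1z.$$
For stars, Equation (5) reads
$$(1+w_k+w_1D)P_k=w_{k-1}NP_{k-1}+q_kR^k.\tag{13}$$
Equations (3) and (4) give $\Phi(\nu_1-r_1)=(1+w_1)p_1-\bar pr_1$. The coefficient of $z$ in (13) at $k=1$ therefore gives
$$(1+2w_1)\eta_1=2(1+w_1)r_1-r_1^2/\rho_1.\tag{14}$$
Call $k$ *binomial* if $P_k=p_kR^k$.

**Lemma A.1.**

*(a) If $\nu_1\ne r_1$ and $k$ is binomial, then so is every smaller index.*

*(b) If $\eta_1=r_1$, then $\nu_1=r_1+r_2$, and $u=\eta-\rho$ satisfies*
$$(1+w_k)u_k-w_{k-1}u_{k-1}=w_1(r_k-\eta_k),\qquad u_0=0.\tag{15}$$
*In particular, $r=\eta$ implies $r=\rho$.*

*(c) If $r=\rho$, then (6) holds.*

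*Proof.* (a) By (13), $R^{k-1}$ divides $NP_{k-1}$ and hence $P_{k-1}$, which has degree at most $k-1$.

(b) Equation (14) gives $r_1=\rho_1$, so $\Phi(\nu_1-r_1)=w_1p_1=\Phi r_2$. The coefficient of $z$ in (13) and Equation (3) give, respectively,
$$p_1\big[(1+w_1+w_k)\eta_k-w_{k-1}\eta_{k-1}\big]=kq_kr_1+\Phi\nu_1r_k,$$
$$\bar p\,\big[(1+w_k)\rho_k-w_{k-1}\rho_{k-1}\big]=kq_k+\Phi r_k.$$
Subtract $r_1$ times the second equation from the first.

(c) With $c=\Phi/\bar p$, the mechanism has the form (8). Substitute (6) into the right side of (5) and divide by $h(\sigma)$. The three sums become
$$\sum_vc(k_v-\delta_v),\qquad\sum_v(1+w_{k_v}-ck_v),\qquad(2c-1)(|\sigma|-1).$$
As $\sum\delta_v=2(|\sigma|-1)$, their total is $1+\sum w_{k_v}$. The recursion (5) has only one solution. ∎

**Paths.** Let $E_k(x)=\sum_{\ell\ge1}h(1,2,\dots,2,k)\,x^\ell$, where the path has $\ell$ edges. The coefficients are at most $p_1$, so the series converges near zero. Put $E_0=0$ and $T=E_1$. Thus $T$ counts the components that are paths. Define
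$$\tau_k=\frac{\phi_{k-1}}{w_1},\qquad \psi_k=\frac{kq_kw_1}{w_2\Phi},\qquad c_k=\frac{1+w_1+w_k-w_2}{w_2},$$
$$\tau=\tau_1,\quad a=c_1>-1,\quad \alpha_0=\frac{2\theta w_1^2}{w_2\Phi^2},\quad\alpha_1=\psi_1,\quad\alpha_2=\frac{2q_2w_1^2}{w_2\Phi^2},$$
$$Z=x(T+\tau),\qquad g=\alpha_1x+(\alpha_0+\alpha_2x)Z.$$
Condition (7) says that $\alpha_2>0$ or $a>0$.

Apply (5) to these paths. Only the last mark can be lowered. The values of $r$ on initial segments have generating function $(w_1/\Phi)Z$, where we count nodes. On final segments they have generating function $(w_1/\Phi)(E_k+\tau_k)$, where we count edges. The new node has weight $q_1$, $2q_2$ or $kq_k$, according to whether it is first, interior or last. Hence
$$(D+c_k)E_k=g\,(E_k+\tau_k)+\psi_kZ+\frac{w_{k-1}}{w_2}E_{k-1}.\tag{16}$$
For $k=1$ this is a Riccati equation, which we use in two forms:
$$(D+a)T=2\alpha_1x(T+\tau)+(\alpha_0+\alpha_2x)\,x\,(T+\tau)^2,\tag{17}$$
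$$DZ=(1-a)Z+a\tau x+2\alpha_1xZ+(\alpha_0+\alpha_2x)Z^2.\tag{18}$$
In particular, $T=0$ if and only if $q_1=q_2=\theta=0$.

Define $V$ by $DV=-gV$ and $V(0)=1$, and put $Y=VZ$. By (18), their Taylor coefficients satisfy
$$nV_n=-\alpha_1V_{n-1}-\alpha_0Y_n-\alpha_2Y_{n-1},\qquad(n+a-1)Y_n=a\tau V_{n-1}+\alpha_1Y_{n-1}.\tag{19}$$
So $V$ and $Y$ are entire, and $T$ is meromorphic in $\mathbb C$. Multiplying (16) by $V$ gives
$$(D+c_k)(VE_k)=-\tau_kDV+\psi_kY+(w_{k-1}/w_2)VE_{k-1}.$$
Put $M_n=|V_n|+|Y_n|/n$. Induction on $k$ shows that, as $n\to\infty$,
$$[x^n](VE_k)=-\tau_kV_n+\psi_kY_n/n+O(M_n/n).\tag{20}$$
In particular, $VE_k$ is entire. Equation (20) is our main route to the $\tau_k$, which are proportional to the $r_k$. The next three lemmas prepare for the cases in which it does not suffice.

**Lemma A.2.** *If $T\ne0$ is rational, then $Z$ is bounded at infinity, and so $\tau=-T(\infty)$.*

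*Proof.* Suppose $Z$ has a pole at infinity. The leading terms of (18) force $\alpha_2=0$, $\alpha_0\alpha_1>0$ and $Z=z_1x+z_0+O(1/x)$ with $z_1=-2\alpha_1/\alpha_0$. The terms of order $x$ then give $a(\tau-z_1)=2\alpha_1z_0$. Since $a>0$ by (7), we have $z_0>0$. But $\alpha_0z_0$ is the sum of the residues of $g/x=-\partial V/V$, which is not positive. ∎

Call the mechanism *resonant* if $T\neq0$ and $V,Y$ are polynomials. In that case (20) gives no information, and we look instead at the two sides of a node of degree two.

For $0\le j<k$, let $s_{k,j}$ be the rooted star with root mark $k$ and $j$ leaves of mark 1. Set $s_{k,j}=0$ for other indices. Let $\mathcal V$ be the real vector space whose basis consists of these stars and an empty branch $\mathbf 1$. Define an operator by $\mathcal G\mathbf 1=0$ and
$$\mathcal Gs_{k,j}=(w_k+jw_1)s_{k,j}-w_{k-1}(s_{k-1,j}+j\nu_1s_{k-1,j-1}).$$
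Define linear functionals, each equal to one at $\mathbf 1$, by
$$r(s_{k,j})=\frac{w_{k-1}h_{k-1,j}}\Phi,\qquad\eta(s_{k,j})=\frac{h_{k,j+1}}{p_1},\qquad\nu(s_{k,j})=\frac{q_k(k)_{j+1}r_1^j+2\theta\, r(s_{k,j})}\Phi.$$
For basis elements $e,f$, let $H(e,f)$ be the density of a node of mark 2 joined to the roots of $e$ and $f$. Empty branches are omitted, except that we set $H(\mathbf 1,\mathbf 1)=2p_2$. Extend $H$ bilinearly and put
$$\Gamma=H-\frac{p_1^2}\tau\,\eta\otimes\eta,\qquad\mathcal A=\frac12+\frac{\mathcal G}{1+w_2}.$$
Note that $\Gamma$ depends only on $h$ and $\tau$.

**Lemma A.3.** *For a resonant mechanism, there are $\chi\ge0$ and a non-zero multiple $\xi$ of $r-\chi\eta$ such that*
$$\Gamma(\mathcal Ae,f)+\Gamma(e,\mathcal Af)=\xi(e)\xi(f),\qquad e,f\in\mathcal V.\tag{21}$$
*If $Z(\infty)=0$, then $\chi=0$. Otherwise $r_1=\chi\eta_1$ and $\nu_1>0$.*

*Proof.* Write $Z_\infty=Z(\infty)$, which is finite by Lemma A.2. Since $g=-DV/V$ is bounded at infinity, $\alpha_1=-\alpha_2Z_\infty$. The terms of order $x$ in (18) give $a\tau=\alpha_2Z_\infty^2$. So $\alpha_2>0$ by (7), and $\alpha_1^2=a\tau\alpha_2$. The last identity is equivalent to $q_1^2=2a\tau q_2w_2$.

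Equation (5) gives
$$p_1\,\eta\big((1+w_1+\mathcal G)f\big)=q_1r(f)+\phi_0\nu(f),$$
$$(1+w_2)H(e,f)+H(\mathcal Ge,f)+H(e,\mathcal Gf)=2q_2r(e)r(f)+\phi_1\big[\nu(e)\eta(f)+\eta(e)\nu(f)\big].$$
When $H$ is replaced by $\Gamma$, the terms in $\nu$ cancel and the right side becomes
$$2q_2\,r\otimes r-\frac{q_1p_1}\tau(r\otimes\eta+\eta\otimes r)+\frac{aw_2p_1^2}\tau\,\eta\otimes\eta=2q_2\,(r-\chi\eta)^{\otimes2},\qquad\chi=\frac{q_1p_1}{2q_2\tau}.$$
Dividing by $1+w_2$ proves (21).

We can also write $\chi=-Z_\infty w_1p_1/(\Phi\tau)$, which vanishes if $Z_\infty=0$. Suppose $Z_\infty\ne0$. Then $q_1>0$, so $\nu_1>0$. Equation (18) now reads
$$DZ=(1-a)Z+\alpha_0Z^2+\alpha_2x(Z-Z_\infty)^2,$$
and letting $x\to\infty$ gives $\alpha_0Z_\infty=a-1$. The first coefficient in (17) is then
$$(1+a)h(1,1)=2\alpha_1\tau+\alpha_0\tau^2=-(1+a)\tau^2/Z_\infty.$$
Hence $\chi\eta_1=\tau w_1/\Phi=r_1$. ∎

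**Lemma A.4.**

*(a) Suppose $Z=\tau x/(1-\kappa x)$ with $\kappa\ne0$. Then $V=(1-\kappa x)e^{-\omega x}$ and $Y=\tau xe^{-\omega x}$ for some real $\omega$. If $\omega\ne0$ and every $E_k$ is rational, then $r=\rho$.*

*(b) If (6) holds, then $r=\rho$.*

*Proof.* (a) Matching the double poles in (18) gives $(\alpha_0+\alpha_2/\kappa)\tau=\kappa$. So $g=\kappa x/(1-\kappa x)+\omega x$ for some $\omega$, which gives $V$ and $Y$.

Suppose $\omega\ne0$ and the $E_k$ are rational. Comparing orders at infinity in (16) gives $E_k(\infty)=-\tau_k$, by induction on $k$. Since $VE_k$ is entire and $E_k(0)=0$, we get $E_k=\tau_k\kappa x/(1-\kappa x)$. Thus $h(1,k)=\kappa\tau_k$, so $\eta=r$. Lemma A.1(b) gives $r=\rho$.

(b) Here $E_k=p_1\rho_kx/(1-\rho_2x)$. Lemma A.2 gives $\tau=p_1^2/(2p_2)$, so $Z$ has the form in (a). This settles the case $\omega\ne0$. If $\omega=0$, the mechanism is resonant. By (6), $\Gamma$ vanishes on the span of the $s_{k,0}$, which is invariant under $\mathcal A$. Then (21) gives $r_k=\chi\eta_k=\chi\rho_k$, and so $r=\rho$. ∎

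### A.4 Proof of Theorem 2.3

The densities determine $p$ and hence $d$. If $d\ge1$, Theorem 2.4 determines the mechanism. In this case (6) fails because $h(d,d)=0$, and $r\ne\rho$ because $r_d=0$.

So let $d=0$, and consider two mechanisms with the same densities. Steps 1 to 5 prove that $r_k=r'_k$ for all $k$, which is equivalent to part 1. Step 6 deduces the rest.

**Step 1: $T=0$.** Both mechanisms have $q_1=q_2=\theta=\nu_1=0$ and $\Phi=\bar p/2$. Let $K\ge3$ be the least positive index with $q_K>0$. By (13), it is also the least index with $h_{K,1}>0$, so it is common to both mechanisms. Moreover,
$$m_j:=\frac{h_{K,j}}{(K)_j}=\frac{q_K}{w_1}\,\frac{r_1^j}{A+j}\qquad(j=1,2,3),\qquad A=\frac{1+w_K}{w_1}.$$
The ratio $m_2^2/(m_1m_3)=1-(A+2)^{-2}$ determines $A$, and then $m_2/m_1$ determines $r_1$. So $\phi_0=\Phi r_1$ and $\phi_1=\phi_0-p_1$ are common to both mechanisms.

Suppose $k\ge2$ is the first index with $w_k\ne w_k'$. Subtracting the two versions of (13) shows that $k$ is binomial. Lemma A.1(a) then gives $h(1,1)=p_1r_1>0$, contradicting $T=0$.

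From now on $T\ne0$.

**Step 2: comparing the Riccati equations.** We claim that $\tau=\tau'$, so that $Z=Z'$, and that at least one of the following holds:

- (A) the constants $a,\alpha_0,\alpha_1,\alpha_2$ agree for the two mechanisms;
- (B) $Z=\tau x/(1-\kappa x)$ for some $\kappa\ne0$.

Subtracting the two versions of (17) gives a polynomial relation between $x$ and $T$. Suppose first that this polynomial is zero. Then $a=a'$, and the two polynomials
$$\alpha_2(y+\tau)^2\qquad\text{and}\qquad2\alpha_1(y+\tau)+\alpha_0(y+\tau)^2$$
are common to both mechanisms. At least one is non-zero, and its largest root is $-\tau$. This gives $\tau=\tau'$ and (A).

Otherwise $T$ is algebraic and meromorphic in $\mathbb C$, hence rational. Lemma A.2 gives $\tau=\tau'$. The difference of the two versions of (18) has the form $x\,Q_1(Z)=Q_2(Z)$ for polynomials $Q_1,Q_2$. As $Z$ is not constant, there are two possibilities. If both polynomials vanish, we have (A). If not, $x$ is a rational function of $Z$, so $Z$ has degree one. Since $Z=\tau x+O(x^2)$ at zero and $Z$ is bounded at infinity, we have (B).

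**Step 3: reduction to two resonant mechanisms.** Suppose (B) holds with $\omega\ne\omega'$, where we may take $\omega\ne0$. Then $g-g'=(\omega-\omega')x$. Subtracting the two versions of (16) shows, by induction, that every $E_k$ is rational. Lemma A.4(a) gives $r=\rho$. Lemma A.1(c) gives (6), and Lemma A.4(b) gives $r'=\rho$.

In all other cases $(V,Y)=(V',Y')$. Suppose these are not both polynomials. Let $(\hat V,\hat Y)\ne(0,0)$ be a limit point of $(V_n,Y_n/n)/M_n$ along indices with $M_n>0$. By (20),
$$(\tau_k-\tau_k')\hat V=(\psi_k-\psi_k')\hat Y\qquad\text{for all }k.\tag{22}$$
To conclude that $r=r'$, it suffices to find a limit point with $\hat Y=0$.

*Case (B).* Here $\omega\ne0$, and the formulae in Lemma A.4(a) give $Y_n/V_n\to-\tau/\kappa$. So $\hat Y=0$.

*Case (A) with $\alpha_2>0$.* If no limit point has $\hat Y=0$, then $|V_n|\le C|Y_n|/n$ for all large $n$. The second equation in (19) gives $Y_n=O(|Y_{n-1}|/n)$. The first then gives $\alpha_2Y_{n-1}=O(|Y_{n-1}|/n)$. So $Y_n$ and $V_n$ eventually vanish, a contradiction.

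*Case (A) with $\alpha_2=0$.* Here $(1+w_2)p_2=w_1p_1$ and $(1+a)w_2=1+2w_1$. Hence
$$w_1\big[(1+a)p_1-2p_2\big]=(2+a)p_2>0.$$
So $w_1$, $w_2$ and $\phi_0=\tau w_1$ are common to both mechanisms. So is $\Phi$, because $\alpha_0=w_1^2(2\Phi-\bar p)/(w_2\Phi^2)$ is strictly increasing in $\Phi\in(0,\bar p]$. If the mechanisms differ, let $k$ be the first index with $w_k\ne w_k'$. Then $\tau_k=\tau_k'$ and $\psi_k\ne\psi_k'$, so (22) gives $\hat Y=0$.

We may now assume that both mechanisms are resonant. They share $\Gamma$, and (21) gives $\xi(\mathbf 1)^2=\Gamma(\mathbf 1,\mathbf 1)=\xi'(\mathbf 1)^2$. Thus $\chi=1$ if and only if $\chi'=1$.

**Step 4: resonant mechanisms with $\chi,\chi'\ne1$.** Choose signs so that $\xi(\mathbf 1)=\xi'(\mathbf 1)>0$. Order the stars lexicographically, and let $\mathcal V_n$ be the span of the first $n$. Both $\mathcal A$ and $\mathcal A'$ preserve $\mathcal V_n$, and their eigenvalues on it exceed $\frac12$. Define $J:\mathcal V\to L^2(0,\infty)$ by
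$$(Jf)(u)=\xi(e^{-u\mathcal A}f).$$
Integrating (21) gives $\langle Je,Jf\rangle=\Gamma(e,f)$. Hence $U:Jf\mapsto J'f$ is a well-defined isometry. Taking $f=\mathbf 1$ shows that $U$ fixes $e^{-u/2}$.

*We first show that $J=J'$.* The nested spaces $J\mathcal V_n$ are invariant under differentiation, and their dimensions increase by at most one at a time. So they are the kernels of operators $\prod_{l\le i}(\partial+x_l)$ for a sequence of numbers $x_l>\frac12$. An orthonormal basis adapted to these spaces is the system $\varphi_i$ of Takenaka (1925), whose Laplace transforms are
$$\hat\varphi_i(s)=\frac{\sqrt{2x_i}}{x_i+s}\prod_{l<i}\frac{x_l-s}{x_l+s}.$$
Since $U$ maps $J\mathcal V_n$ onto $J'\mathcal V_n$, we have $U\varphi_i=\pm\varphi_i'$. Taking inner products with $e^{-u/2}$ gives $\hat\varphi_i(\frac12)=\pm\hat\varphi_i'(\frac12)$. Both transforms are positive at $\frac12$, so the sign is plus. The function $\sqrt{2x}/(x+\frac12)$ is strictly decreasing for $x>\frac12$, so induction gives $x_i=x_i'$. Hence $J=J'$.

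Evaluating at $u=0$ gives
$$\frac{r-\chi\eta}{1-\chi}=\frac{r'-\chi'\eta}{1-\chi'}\qquad\text{on }\mathcal V.$$
If $\chi=\chi'$, we are done. Suppose $\chi\neq\chi'$; we derive a contradiction. By Lemma A.3, $Z(\infty)\ne0$, so $\nu_1>0$ and $r_1=\chi\eta_1\ne\chi'\eta_1=r_1'$. Evaluating the last display on the stars gives
$$\partial P_k=\gamma_kP_{k-1},\qquad\gamma_k=\frac{p_1}{\chi-\chi'}\Big[(1-\chi')\frac{w_{k-1}}\Phi-(1-\chi)\frac{w'_{k-1}}{\Phi'}\Big].$$
Here $\gamma_k\ne0$, because $h_{k,1}>0$ by (13). So $P_k$ has degree exactly $k$.

*No $P_k$ with $k\ge2$ is a multiple of the $k$th power of a linear polynomial.* Otherwise, differentiating would give $P_2=p_2(1+\eta_1z)^2$, and so $\Gamma(s_{1,0},s_{1,0})=\eta_1^2\,\Gamma(\mathbf 1,\mathbf 1)>0$. But $s_{1,0}$ is an eigenvector of $\mathcal A$ with $\xi(s_{1,0})=0$, so $Js_{1,0}=0$.

Next, $\sum_k(r_k-\chi\eta_k)=1-\chi\ne0$, so $\xi(s_{K,0})\ne0$ for some $K$. The functions $J_k=Js_{k,0}$ satisfy
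$$-\partial J_k=\tfrac12J_k+\frac{w_kJ_k-w_{k-1}J_{k-1}}{1+w_2},$$
and the same equations with $w'$. It follows that $J_k\not\equiv0$ for $k\ge K$. Summing the differences of the two systems gives $w'_k=cw_k$ for $k\ge K$, where $c=(1+w_2')/(1+w_2)$. Therefore $\gamma_k=\gamma w_{k-1}$ for $k>K$, with a constant $\gamma\ne0$. For such $k$, Equation (13) becomes
$$(1+w_k)P_k-L\,\partial P_k=q_kR^k,\qquad(1+cw_k)P_k-L'\,\partial P_k=q_k'R'^k,\tag{23}$$
where $L=N/\gamma-w_1z$ and $L'=cN'/\gamma-w_1'z$.

Differentiate the first equation at index $k+1$ and compare it with the one at index $k$. This shows that $(w_{k+1}-w_k-\partial L)P_k$ is a multiple of $R^k$. Hence $\partial L=w_{k+1}-w_k$, and likewise $\partial L'=c(w_{k+1}-w_k)$. As $L'(0)=cL(0)\neq0$, we have $L'=cL$. Equation (23) now gives
$$(c-1)P_k=cq_kR^k-q_k'R'^k.$$

Take $k>K$ with $k\ge3$. If $c=1$, then $q_k=0$ because $R\neq R'$. By (23), $P_k$ is then a multiple of $L^k$, which we have excluded. If $c\ne1$, then $P_k$ is a combination of $R^k$ and $R'^k$, and both coefficients must be non-zero. Substituting it into (23) gives $R^{k-1}Q_1+R'^{k-1}Q_2=0$ with $Q_1,Q_2$ of degree at most one. So $Q_1=Q_2=0$, which says that $L$ is proportional to both $R$ and $R'$. This is the required contradiction.

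**Step 5: resonant mechanisms with $\chi=\chi'=1$.** Lemma A.3 gives $r_1=r_1'=\eta_1$, and so $r_2=r_1p_1/\tau=r_2'$. By Lemma A.1(b), the mechanisms share $R$ and $N=R+r_2z$. Put
$$A_k=\frac{1+w_k}{w_1},\qquad B_k=\frac{w_{k-1}}{w_1},\qquad\Delta_k=B_k-B_k',\qquad\epsilon=\frac1{w_1}-\frac1{w_1'}.$$
We must show that every $\Delta_k$ is zero. Dividing the two versions of (13) by $w_1$ and $w_1'$ and subtracting gives
$$(\Delta_{k+1}+\epsilon)P_k=\Delta_kNP_{k-1}+\text{const}\cdot R^k.\tag{24}$$

The indices 0 and 1 are binomial. If $k-1$ is binomial, (13) gives
$$(A_k+D)(P_k-p_kR^k)=e_k\,zR^{k-1},\qquad e_k=B_kp_{k-1}r_2-kp_kr_1.$$
If $k$ is also binomial, then $e_k=e_k'=0$ and so $\Delta_k=0$. We are done if all indices are binomial.

Otherwise, let $K\ge2$ be the first index that is not. The coefficients of $z$ and $z^2$ in $P_K-p_KR^K$ are
$$\frac{e_K}{A_K+1}\qquad\text{and}\qquad\frac{(K-1)r_1e_K}{A_K+2},$$
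with $e_K\ne0$. They determine $A_K$ and $e_K$, so $\Delta_K=0$. By Lemma A.1(a), no $k\ge K$ is binomial. For these $k$, Equation (24) therefore shows that $\Delta_k=0$ implies $\Delta_{k+1}=-\epsilon$. If $\epsilon=0$, we are done.

Suppose $\epsilon\ne0$. Then no two consecutive $\Delta_k$ with $k\ge K$ vanish. Whenever $\Delta_k\ne0$, eliminating $P_{k-1}$ between (13) and (24) gives $(a_k+D)P_k=\text{const}\cdot R^k$ for some real $a_k$. Near the zero of $R$, where $z$ and $N$ do not vanish, it follows that
$$P_k=C_k|z|^{-a_k}+O(R^{k+1}),\qquad NP_{k-1}=\tilde C_k|z|^{-a_k}+O(R^k).$$
Both constants are non-zero, since each $P_j$ is a non-zero polynomial of degree at most $j$.

Choose $k\ge\max(K,4)$ with $\Delta_k\ne0$. We obtain a function $\Psi$ that equals a non-zero constant up to $O(R^k)$, as follows.

- If $\Delta_{k+1}\ne0$, compare the two expansions of $P_k$. This gives $\Psi=N|z|^{s}$ for some real $s$.
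- Otherwise $\Delta_{k+2}\ne0$. Insert the expansions of $P_k$ and $P_{k+1}$ into (13) at index $k+1$. This gives $\Psi=L|z|^s/N^3$ for some real $s$, where now $L=(A_{k+1}-a_{k+2})N-\nu_1z$.

In both cases $\partial\Psi/\Psi$ is a rational function whose numerator has degree at most two. It is not zero, because it has a pole at the zero of $N$. Yet it vanishes to order at least $k-1\ge3$ at the zero of $R$. This contradiction completes the proof of part 1.

**Step 6: parts 2 and 3.** We now know that $w'=cw$ for some $c>0$. If $c=1$, the mechanisms coincide by (3) and (4).

Suppose $c\ne1$. Then (14) holds for two values of $w_1$ with the same $r_1$, which gives $\eta_1=r_1$. So (15) holds for both $w$ and $cw$. This forces $u=0$ and $r=\eta=\rho$, and Lemma A.1(c) gives (6). Part 2 follows.

Lemmas A.1(c) and A.4(b) show that (6) is equivalent to $r=\rho$. By (3) and (4), a mechanism with $r=\rho$ has the form (8) with $c=\Phi/\bar p$. The constraints $\theta\ge0$ and $q\ge0$ say that $\frac12\le c\le c_*$.

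Conversely, take any $c$ in this interval. The sequence $w$ in (8) is a multiple of $b$. The inequality
$$(1-c)\bar p=m\ge q_1=(1-c)p_1+2cp_2$$
gives $c<1$, so $\lim w_k/k=c\lim p_{k+1}/p_k<1$. Thus (8) is a mechanism with degree distribution $p$. It satisfies (7), since $q_2=0$ implies $w_2=2c-1<1$. It has $r=\rho$, and so its densities are given by (6). ∎
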